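# A Decidable Memory Trichotomy for Optimal Monitoring of Visibly Pushdown Properties over Lossy Event Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** When events are lost, a monitor that avoids false positives can at best report the streams whose explanations are all violating. For finite state properties, such an optimal monitor is known to need only finitely many states. We extend this result to safety properties given by visibly pushdown automata, under loss models given by finite-state transducers. In the worst case over loss models, a deterministic optimal monitor needs $O(1)$, $\Theta(\log t)$ or $\Omega(\sqrt t)$ bits on streams of length $t$, and the case is decidable from the property. In the logarithmic case we construct, for every loss model, an optimal monitor that performs a constant number of arithmetic operations per symbol. The threshold $\sqrt t$ is attained.

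**Keywords:** Runtime Verification · Visibly Pushdown Properties · Event Loss

## 1 Introduction

A run-time monitor checks a program against a specification by reading the events that the program emits. Deployed monitors often see less than this. Events are dropped to save time, summarized to save bandwidth, or corrupted in transit. One observed stream then stands for many possible executions.

Kushwaha, Purandare and Dwyer [1] gave a general framework for this situation. Their main theorem [1, Theorem 3] turns a finite state property and a loss model into an *optimal* monitor, which raises no false alarm and reports every stream that can safely be reported. For a property with $n$ states, the monitor has at most $2^{n-1}$ states. They leave infinite state monitors as future work.

Many specifications need infinitely many states, because they count resources or match calls with returns. Visibly pushdown automata [2] are a standard model for them. An optimal monitor always exists here, since it may store the whole stream. The question is when optimality can be had with little memory.

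We answer this question for deterministic monitors and finite-state loss models. We contribute (a) *a decidable trichotomy for visibly pushdown safety properties*: the worst-case memory over loss models is $O(1)$, $\Theta(\log t)$ or $\Omega(\sqrt t)$. The first case is the setting of [1]. For the second case we give (b) *a construction of optimal monitors with a fixed number of counters*. The method also yields (c) *a refinement of the bound $2^{n-1}$ for finite state properties*. Finally, we establish (d) *two limits of the trichotomy*: the threshold $\sqrt t$ cannot be raised, and decidability fails for general deterministic pushdown properties.

Our loss models may carry state, while those of [1] do not. The upper bounds hold for both kinds. The general $\Omega(\sqrt t)$ bound uses one fixed loss model with three states.

§2 introduces the ideas through examples, and §3 fixes terminology. §4 proves the main result, Theorem 3. §5 gives the two limits, §6 treats monitors that may miss violations, and §7 discusses related work.

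## 2 Overview

Consider *erasure loss*, in which the symbol $?$ replaces one unknown event. This is the simplest dropped-count loss of [1].

Suppose the property says that releases never outnumber acquires. After some erasures, many values of the balance are possible. Any continuation that is safe from one balance is also safe from a larger one. So the largest feasible balance is all that an optimal monitor has to remember, and $O(\log t)$ bits suffice.

Now let the safe executions be the prefixes of strings in

$$\bigcup_{n\ge0}\ \{0c,1c\}^n\ 1s\ \{0e,1e\}^*\ r^n z .$$

The program makes $n$ calls $c$, stops ($s$) when permitted by a bit $1$, idles ($e$), and must return exactly $n$ times before it exits ($z$). Without loss, one counter again suffices. With loss, consider the stream

$$b_0\,?\,b_1\,?\cdots b_{k-1}\,?\;r^nz\qquad(b_i\in\{0,1\},\ n<k).$$

It has a safe explanation exactly when $b_n=1$. An optimal monitor must therefore remember all $k$ bits.

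The two properties differ in how many explanations can be indispensable at once. We call this number the *breadth*. We show that finite breadth preserves logarithmic memory, even when one observed symbol hides arbitrarily many events. Conversely, once the breadth of a property with logarithmic lossless memory passes a computable threshold, there are $k$ indispensable explanations of length $O(k)$ for every $k$. Listing a subset of them takes $O(k^2)$ symbols and forces $k$ bits of memory.

## 3 Basic Definitions

Notation: $x^{-1}L=\{w\mid xw\in L\}$ is a *residual* of $L$, and $X^{-1}L=\bigcup_{x\in X}x^{-1}L$. A *component* of an automaton is a strongly connected component. Asymptotic constants may depend on the property and the loss model, but not on the stream. Statements marked ■ are proved in the appendix.

### 3.1 Automata and Arithmetic

A relation on strings is *rational* if a multi-tape NFA accepts it. It is *automatic* if the tapes can be read in lockstep, with shorter strings padded on the right. A *pattern* is a language $u_0v_1^*u_1\cdots v_d^*u_d$ with nonempty $v_i$. Given finitely many patterns, we *code* a string by a pattern number and a vector of exponents.

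We use the following standard facts. All are effective.

- **F1.** A relation that is first-order definable from automatic relations is automatic. First-order sentences about automatic relations are decidable [3].
- **F2.** A regular language either is a finite union of patterns, or contains a set $u\{v,v'\}^*u'$ with $v\ne v'$ and $|v|=|v'|$ [4].
- **F3.** For a pushdown automaton and a regular language $K$, the relation "some string of $K$ leads from configuration $c$ to configuration $c'$" is rational. This is the rationality of prefix rewriting [5], applied to the product with an NFA for $K$. Binary rational relations are closed under composition.
- **F4.** The tuples of codes whose strings satisfy a given rational relation are definable in Presburger arithmetic, by Parikh's theorem [6,7]. A Presburger-definable partial function is given by finitely many affine maps with rational coefficients, selected by linear inequalities and congruences. This follows from the semilinearity of its graph [7] and quantifier elimination.

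### 3.2 Properties and Monitors

**Definition 1 (Property).** A *property* is a nonempty prefix-closed language $L\subseteq\Sigma^*$. Executions outside $L$ are *violating*. The *growth* $g_L(t)$ is the number of distinct residuals $x^{-1}L$ with $|x|\le t$.

**Definition 2 (Visibly pushdown property).** Partition $\Sigma$ into calls, returns and internal events. A deterministic visibly pushdown automaton has a finite state set $Q$, an initial state $q_0$, a trap state $q_{err}\ne q_0$, and a finite stack alphabet $Z$.

- On a call, it changes state and pushes one symbol without inspecting the stack.
- On an internal event, it changes state without using the stack.
- On a return, it pops a symbol and changes state accordingly. An empty stack yields $\bot$ and stays empty.

Its property consists of the strings that do not lead to $q_{err}$.

We write a configuration as a string $c=qz_1\cdots z_h$, with the top of the stack first. Reading $x$ leads from $c$ to $\delta(c,x)$. The set $L(c)$ contains the strings that do not lead from $c$ to $q_{err}$. For a set $X$ of configurations, $L(X)=\bigcup_{c\in X}L(c)$.

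**Definition 3 (Monitor).** A *monitor* is a deterministic, possibly infinite, automaton in which some states *report* a violation. Its *memory* at time $t$ is the binary logarithm of the number of states reached by inputs of length at most $t$.

## 4 Losses, Breadth, and Optimal Monitors

We first define losses and breadth for arbitrary properties. We then turn to visibly pushdown properties and prove the upper and lower bounds.

**Definition 4 (Loss model).** A *loss model* $R$ over a finite alphabet $\Gamma$ has a finite state set $P$, an initial state $p_0$, and a regular language $R(p,\gamma,p')\subseteq\Sigma^*$ for all $p,p'\in P$ and $\gamma\in\Gamma$. For $y=\gamma_1\cdots\gamma_t$, let $C_p(y)$ be the union of the products

$$R(p_0,\gamma_1,p_1)\cdots R(p_{t-1},\gamma_t,p_t)$$

over all state sequences with $p_t=p$. The *completions* of $y$ form the set $C(y)=\bigcup_pC_p(y)$. The model is *stateless* if $|P|=1$.

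Following [1], let $L_{opt}=\{y\mid C(y)\cap L\ne\emptyset\}$. A monitor over $\Gamma$ is *complete* if it reports no string of $L_{opt}$. It is *optimal* if it reports exactly the strings outside $L_{opt}$.

Put $U_p(y)=C_p(y)^{-1}L$. Since $L$ is prefix-closed, $y\in L_{opt}$ exactly when some $U_p(y)$ is nonempty. Moreover,

$$U_{p'}(y\gamma)=\bigcup_{p\in P}R(p,\gamma,p')^{-1}\,U_p(y).\tag{1}$$

So the tuples $(U_p(y))_{p\in P}$ are the states of an optimal monitor, which we call the *canonical monitor*.

**Definition 5 (Breadth).** The *breadth* of $L$ is the supremum of the numbers $k$ for which there are strings $x_1,\dots,x_k,w_1,\dots,w_k$ with

$$x_iw_j\in L\iff i=j.\tag{2}$$

**Lemma 1.** *Let $L$ have finite breadth $b$. Every finite family of unions of residuals of $L$ has a subfamily with at most $b$ members and the same union.*

*Proof.* Take a minimal subfamily $V_1,\dots,V_k$ with the same union. Each $V_i$ contains a string $w_i$ that lies in no other member. Choose a residual with $w_i\in x_i^{-1}L\subseteq V_i$. Then (2) holds, so $k\le b$. □

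**Theorem 1.** *Let $L$ be a property of finite breadth $b$, and let $R$ have $m$ states.*

1. *If $L$ is regular with $n-1$ nonempty residuals, the canonical monitor has at most $\left(\sum_{i\le b}\binom{n-1}{i}\right)^m$ states.*
2. *If all strings in the languages of $R$ have length at most $\ell$, its memory is at most $mb\log_2(g_L(\ell t)+1)$.*

*Proof.* In both cases $U_p(y)$ is a finite union of residuals. They come from the $n-1$ nonempty residuals in the first case. For $|y|\le t$, they come from the residuals of strings of length at most $\ell t$ in the second. By Lemma 1, at most $b$ of them suffice. □

*Remark 1.* Part 1 does not use regularity of the languages of $R$, so it covers every loss model of [1]. For $m=1$ the bound is at most $2^{n-1}$, is smaller whenever $b<n-1$, and is polynomial for fixed $b$.

Exponential dependence on $b$ is necessary for every regular property. Given (2) with $k=b$, take a stateless model with one symbol for each subset of $\{x_1,\dots,x_b\}$ and one for each $\{w_j\}$. The $2^b$ subset symbols must lead to different states.

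### 4.1 Representing Configurations

For the rest of §4, $L$ is a visibly pushdown property. The next two lemmas record standard constructions in the form we need.

**Lemma 2.** *Let $A$ be an NFA over $\Sigma$, possibly with $\epsilon$-moves, that has $N$ states and components of size at most $s$. One can construct an $\epsilon$-free NFA for $\{\delta(q_0,x)\mid A\text{ accepts }x\}$ with $|Q|N+1$ states and components of size at most $|Q|s$. In particular, the reachable configurations form a regular set. Each reachable $c$ is reached by an execution of length $O(|c|)$.* ■

**Lemma 3.** *One can construct a regular set of strings, called tests, and an automatic relation $\mathrm{Pass}$ with the following properties. Each $w\in\Sigma^*$ has a test $\tau(w)$ such that $w\in L(c)\iff\mathrm{Pass}(c,\tau(w))$ for all $c$. Each test $\tau$ equals $\tau(w)$ for some $w$ of length $O(|\tau|)$.* ■

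By F1, the relation $L(c)=L(c')$ is automatic. For reachable $c$, let $\mathrm{rep}(c)$ be the lexicographically least reachable configuration with the same length and the same language. This is a length-preserving variant of the representatives in [8,9]. By F1, $\mathrm{rep}$ is automatic and its range $B$ is regular. The residuals of $L$ are exactly the sets $L(c)$ with $c\in B$.

**Lemma 4.** *Either $B$ is a finite union of patterns and $g_L$ is polynomially bounded, or $g_L(t)=2^{\Omega(t)}$. It is decidable which holds, and whether $L$ is regular.*

*Proof.* Apply F2 to $B$. A finite union of patterns has polynomially many strings of length at most $t+1$. These represent all residuals reached within $t$ events.

Otherwise, for every $k$, the set $B$ contains $2^k$ strings of one common length $O(k)$. They have distinct languages, and by Lemma 2 they are reached within $O(k)$ events.

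Finally, take the length-lexicographically least reachable configuration for each residual. These form a regular set by F1, and $L$ is regular exactly when this set is finite. □

### 4.2 Optimal Monitors with Counters

Assume that $L$ has polynomial growth, and fix patterns whose union is $B$. One observed symbol may hide arbitrarily many calls, so we need finite descriptions of infinite sets of configurations.

**Definition 6 (Box).** A *box* of period $\rho$ is given by one of the patterns, exponents $n_1,\dots,n_d$, and a set $I\subseteq\{1,\dots,d\}$. It consists of the strings $u_0v_1^{m_1}u_1\cdots v_d^{m_d}u_d$ with $m_i\in n_i+\rho\mathbb N$ for $i\in I$ and $m_i=n_i$ otherwise. Its *size* is $\sum_in_i$.

**Lemma 5.** *For every loss model one can compute a period $\rho$ such that each set*

$$X_p(y)=\{\mathrm{rep}(\delta(q_0,x))\mid x\in C_p(y)\}$$

*is a union of boxes of period $\rho$ and size $O(|y|+1)$.*

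*Proof.* Chain $|y|$ layers of fixed NFAs for the languages of $R$. This gives an NFA for $C_p(y)$ with $O(|y|+1)$ states and components of bounded size. Apply Lemma 2, and take the product with the letter-to-letter automaton for $\mathrm{rep}$. We obtain an NFA for $X_p(y)$ with $N=O(|y|+1)$ states. Its components have size at most a computable constant $s$. Put $\rho=s!$.

Fix an accepting run on a string $u_0v_1^{m_1}\cdots v_d^{m_d}u_d$. For each $i$, this run contains a walk of $m_i$ edges in the graph whose edges are the moves on $v_i$. If $m_i<N$, put $n_i=m_i$ and leave $i$ out of $I$.

Otherwise the walk visits a state $e$ that lies on a simple cycle of this graph. The cycle has length at most $s$, so its length divides $\rho$. Split the walk at $e$. If either half has at least $N\rho$ edges, two of its positions have the same state and are congruent modulo $\rho$. Delete the part between them, and repeat.

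This leaves a walk through $e$ with the same endpoints and with length $n_i<2N\rho$, where $m_i\in n_i+\rho\mathbb N$. Inserting copies of the cycle at $e$ realizes every length in $n_i+\rho\mathbb N$. Put $i$ in $I$.

The changes for different $i$ are independent. So the resulting box contains the given string and is contained in $X_p(y)$. □

**Theorem 2.** *Let $L$ be a visibly pushdown property of polynomial growth and finite breadth. For every loss model one can construct an optimal monitor with a fixed number of counters. After $t$ symbols their values are $O(t+1)$. Each symbol costs $O(1)$ additions, subtractions, comparisons, and divisions by constants.*

*Proof.* For each $k$, the statement "the breadth is at least $k$" is a first-order sentence about $B$ and $\mathrm{Pass}$. So the breadth $b\ge1$ can be computed.

*States.* A *summary* $\beta$ assigns to each $p\in P$ a list of at most $b$ boxes of period $\rho$. Write $\beta_p$ for their union. We encode summaries by vectors of natural numbers of fixed dimension.

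Among the summaries with $L(\beta_p)=U_p(y)$ for all $p$, let $\beta(y)$ be the one with the least sum of entries, breaking ties lexicographically. There are finitely many boxes of size $O(|y|+1)$, and $L(X_p(y))=U_p(y)$. Lemmas 5 and 1 therefore show that $\beta(y)$ exists and has entries $O(|y|+1)$. The monitor stores $\beta(y)$.

*Updates.* It suffices to define $\beta(y\gamma)$ from $\beta(y)$ in Presburger arithmetic. Let

$$Y_{p'}(\beta,\gamma)=\{\mathrm{rep}(\delta(c,x))\mid p\in P,\ c\in\beta_p,\ x\in R(p,\gamma,p')\}.$$

By F3 and F4, membership of a coded string in this set is Presburger-definable with parameter $\beta$. By (1), $L(Y_{p'}(\beta(y),\gamma))=U_{p'}(y\gamma)$.

We also need to compare the languages of such sets. Let $\mathrm{Cover}(c,c_1,\dots,c_b,\ell)$ say that every test of length at most $\ell$ passed by $c$ is passed by some $c_i$. With $\ell$ in unary, this relation is automatic by F1. So it is Presburger-definable on codes by F4.

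For $c\in B$ and $X\subseteq B$, we claim that $L(c)\subseteq L(X)$ holds exactly when $c$ has state $q_{err}$ or

$$\forall\ell\ \exists c_1,\dots,c_b\in X:\ \mathrm{Cover}(c,c_1,\dots,c_b,\ell).\tag{3}$$

Either condition implies the inclusion. Conversely, suppose that $\emptyset\ne L(c)\subseteq L(X)$, and fix $\ell$. There are finitely many tests of length at most $\ell$. Hence a finite subset of $X$ covers those passed by $c$. Lemma 1 reduces this subset to at most $b$ members. Since $X$ is nonempty and repetitions are allowed, (3) follows.

Thus the condition "$L(\beta'_{p'})=L(Y_{p'}(\beta,\gamma))$ for all $p'$" is Presburger-definable. So is its least solution $\beta'$, which equals $\beta(y\gamma)$ when $\beta=\beta(y)$. The initial summary is definable in the same way, as is the reporting condition "every $L(\beta_p)$ is empty". Now F4 gives the stated implementation. □

### 4.3 Large Breadth

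The next lemma supplies both the lower bound and the decision procedure.

**Lemma 6.** *Given a visibly pushdown property $L$ of polynomial growth, one can compute a number $M$ such that the following holds. If the breadth is at least $M$, then for every $k$ there are strings $x_1,\dots,x_k,w_1,\dots,w_k$ of length $O(k)$ that satisfy (2).*

*Proof.* Suppose that configurations $c_i\in B$ and tests $\tau_j$, for $1\le i,j\le M$, satisfy $\mathrm{Pass}(c_i,\tau_j)\iff i=j$. We extract a uniform subfamily and then pump it.

*Step 1: Blocks.* Let $\lambda$ be a common multiple of the lengths of the starred strings in the patterns. Pad all $c_i$ and $\tau_j$ to one length divisible by $\lambda$. Regard each block of $\lambda$ symbols as one letter, and number the positions $0,\dots,n-1$.

A *change point* of $c_i$ is a position whose letter differs from the preceding one. Consecutive blocks inside a power of one starred string are equal, and so are consecutive blocks of padding. Hence each $c_i$ has at most $D$ change points $\pi_i^1<\pi_i^2<\cdots$, where $D$ is computable from the patterns.

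Fix a DFA $\mathcal A$ over pairs of blocks that accepts exactly the padded pairs $(c,\tau)$ for which $c\in B$, $\tau$ is a test, and $\mathrm{Pass}(c,\tau)$ holds. The *effect* of $(i,j)$ on an interval is the state transformation of $\mathcal A$ induced by that part of $(c_i,\tau_j)$.

*Step 2: A uniform subfamily.* Attach the following data to each tuple $(i,j,l,l')$ of indices, not necessarily distinct:

- the letters of $c_i$, with consecutive repetitions removed;
- all comparisons between change points of $c_l$ and of $c_{l'}$;
- the effects of $(i,j)$ on all intervals $[a,a')$ whose endpoints are $0$, $n$, or change points of $c_l$ or $c_{l'}$.

Endpoints are recorded by their rank in $c_l$ or $c_{l'}$, not by their value. So the data range over a finite set of computable size.

Put $K=\max(9,D)$. Apply the finite Ramsey theorem to sets of at most four indices. For a computable $M$, it yields $K+1$ indices on which the data depend only on the order type of the tuple. Rename these indices $0,\dots,K$.

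All $c_i$ now have the same sequence of letters after repetitions are removed. Thus the letter of $c_i$ at a position is determined by the number of its change points at or before that position.

*Step 3: Zones and cells.* For each rank $r$, the sequence $\pi_0^r,\dots,\pi_K^r$ is constant, strictly increasing, or strictly decreasing. Call ranks $r$ and $r+1$ *linked* if $\pi_i^{r+1}\le\pi_j^r$ for some $i\ne j$.

If this happens with $i<j$, uniformity gives

$$\pi_i^r<\pi_i^{r+1}\le\pi_j^r<\pi_j^{r+1}\qquad\text{for all }i<j.$$

So both ranks increase. The middle inequality is strict, since equality would give $\pi_1^r=\pi_0^{r+1}=\pi_2^r$. If it happens with $i>j$, both ranks decrease, symmetrically.

Divide the ranks into maximal *groups* of consecutively linked ranks. Across all the $c_i$, every change point of an earlier group precedes every change point of a later group. In an increasing group $r,\dots,s$ with $s>r$, we have

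$$\pi_0^s<\pi_1^{s-1}<\dots<\pi_{s-r}^r .$$

By uniformity, $\pi_i^s<\pi_j^r$ whenever $i<j$. This also holds when $s=r$. In a decreasing group it holds whenever $i>j$.

For a nonconstant group with first rank $r$, let $J(l,l')$ be the interval between $\pi_l^r$ and $\pi_{l'}^r$, including only its left endpoint. The group's *zone* is $J(0,K)$. It consists of the *cells* $J(l,l+1)$, for $0\le l<K$, in increasing or decreasing order. Distinct zones are disjoint. The intervals left over are the *gaps*. The preceding inequalities imply two facts.

- **(A)** The strings $c_1,\dots,c_{K-1}$ agree on every gap. Indeed, all their change points from a nonconstant group lie inside its zone.
- **(B)** On a cell $J(l,l+1)$, all $c_i$ with $i<l$ agree, and all $c_i$ with $i>l+1$ agree. Indeed, within either range, their change points from this group all lie on the same side of the cell.

*Step 4: Effects.* On a gap, the effect of $(i,j)$ is the same for all $1\le i,j\le K-1$. By (A) it equals the effect of $(j,j)$, and the tuples $(j,j,0,K)$ all have one order type.

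Let $\kappa(a)=\max(-1,\min(2,a))$. Fix a zone. For $\alpha,\beta\in\{-1,0,1,2\}$, let $e(\alpha,\beta)$ be the effect of $(1+\alpha,1+\beta)$ on $J(1,2)$. Then the effect of $(i,j)$ on $J(l,l+1)$ is

$$e\bigl(\kappa(i-l),\kappa(j-l)\bigr).\tag{4}$$

To see this, first use (B) to replace $i$ by $j$ if both are below $l$ or both are above $l+1$. The tuple $(i,j,l,l+1)$ then has the order type of $(1+\kappa(i-l),1+\kappa(j-l),1,2)$.

For $\alpha,\beta\in\{-1,2\}$, the effect $e(\alpha,\beta)$ is idempotent. Indeed, choose the corresponding $i,j\in\{0,4\}$. By uniformity, $(i,j)$ has the same effect on $J(1,2)$, on $J(2,3)$, and on their union $J(1,3)$.

*Step 5: Pumping.* Given $K'$ and $1\le i<K'$, form $c_i'$ from $c_1$ as follows. Keep the gaps. Replace each zone by $K'$ cells, numbered $l=0,\dots,K'-1$ in the direction of that zone. Fill cell $l$ with the part of $c_{1+\kappa(i-l)}$ on $J(1,2)$. Form $\tau_i'$ from the tests in the same way. All these strings have one common length $O(K')$.

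Let $E(K',i,j)$ be the effect of the whole pair $(c'_i,\tau'_j)$. It is the ordered product of the gap effects and the cell effects (4). By Step 4, $E(K,i,j)$ is also the effect of the original pair $(c_i,\tau_j)$.

Now let $i,j$ be multiples of $3$ between $3$ and $K'-3$. As $l$ increases, the arguments of $e$ in (4) form the sequence

$$(2,2)^+\,(1,1)\,(0,0)\,(-1,-1)^+\qquad\text{if }i=j,$$

$$(2,2)^+\,(1,2)\,(0,2)\,(-1,2)^+\,(-1,1)\,(-1,0)\,(-1,-1)^+\qquad\text{if }i<j.$$

Here $+$ denotes at least one repetition, and the case $i>j$ is symmetric. All repeated effects are idempotent. Hence $E(K',i,j)$ equals $E(K,3,3)$, $E(K,3,6)$ or $E(K,6,3)$, according as $i=j$, $i<j$ or $i>j$.

So $\mathcal A$ accepts $(c_i',\tau_j')$ exactly when $i=j$. Acceptance for $i=j$ shows that each $c_i'$ is a padded member of $B$ and each $\tau_i'$ is a padded test. Rejection for $i\ne j$ therefore means that the test fails. Taking $K'=3k+3$ gives $k$ pairs, and Lemmas 2 and 3 turn them into the required strings. □

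### 4.4 The Trichotomy

A single loss model serves for all lower bounds. It reports a list of candidates for each segment of the execution.

**Definition 7 (List loss).** Let $\Gamma=\Sigma\cup\{\triangleright,\triangleleft\}$, $P=\{0,1,2\}$ and $p_0=0$. For $\sigma\in\Sigma$, put $R(1,\sigma,1)=\{\sigma\}$. Assign $\{\epsilon\}$ to the triples

$$(0,\sigma,0),\ (2,\sigma,2),\ (0,\triangleright,0),\ (0,\triangleright,1),\ (1,\triangleright,2),\ (2,\triangleright,2),\ (1,\triangleleft,0),\ (2,\triangleleft,0).$$

All other languages are empty.

For $X=\{x_1,\dots,x_k\}$, write $[X]=\triangleright x_1\cdots\triangleright x_k\triangleleft$. The model copies exactly one candidate from each list, so $C([X][W])=XW$.

**Theorem 3 (Trichotomy).** *Every visibly pushdown property $L$ falls in exactly one of the following cases, and the case is decidable from its automaton.*

1. *$L$ is regular. Then every loss model admits a finite optimal monitor.*
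2. *$L$ is not regular, and has polynomial growth and finite breadth. Then for every loss model one can construct an optimal monitor with memory $O(\log t)$ and $O(1)$ arithmetic operations per symbol. Under list loss, memory $\Omega(\log t)$ is necessary.*
3. *$L$ has exponential growth or infinite breadth. Then under list loss every optimal monitor has memory $\Omega(\sqrt t)$.*

*Proof.* Regular properties have bounded growth and finite breadth. So, by Lemma 4, the cases are exclusive and exhaustive. The upper bounds are Theorems 1 and 2.

Under list loss, an optimal monitor must separate $[\{x\}]$ from $[\{x'\}]$ whenever $x^{-1}L\ne x'^{-1}L$. Its memory at time $t+2$ is therefore at least $\log_2g_L(t)$. If $g_L(t+1)=g_L(t)$ for some $t$, no further residuals appear and $L$ is regular. So nonregular properties have $g_L(t)\ge t+1$. This proves the lower bound in case 2, and gives $\Omega(t)$ for exponential growth.

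Suppose the growth is polynomial and the breadth is infinite. Take the strings of Lemma 6. For nonempty $I\subseteq\{1,\dots,k\}$, put $y_I=[\{x_i\mid i\in I\}]$. Then $y_I[\{w_j\}]\in L_{opt}$ exactly when $j\in I$. The $2^k-1$ streams $y_I$ have length $O(k^2)$ and reach distinct states. This gives $\Omega(\sqrt t)$.

Lemma 4 decides regularity and growth. For polynomial growth, Lemma 6 shows that the breadth is infinite exactly when it is at least $M$. This is a first-order sentence, decidable by F1. □

*Remark 2.* Quantifying over loss models is essential for decidability. Every context-free language $K\subseteq\Gamma^*$ is the image of a visibly pushdown language $K'\subseteq\Sigma^*$ under a renaming of $\Sigma$ onto $\Gamma$ [2]. Take a fresh internal event $z$, the property $\Sigma^*\cup K'z$, and the renaming as loss model, with $z$ unchanged. Then $L_{opt}=\Gamma^*\cup Kz$. A finite optimal monitor exists for this pair exactly when $K$ is regular, which is undecidable.

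## 5 Framework Instantiations

We give a family to which the construction applies, followed by two examples that mark the limits of Theorem 3.

**Resource balances.** Combine an $n$-state property with the requirement that releases never outnumber acquires. The growth is at most linear. Residuals with the same control state are ordered by inclusion, so the breadth is at most $n$. Theorem 2 therefore applies under every loss model. This includes the dropped-count, silent-drop and frequency-count losses of [1].

**A property at the threshold.** Take calls $a_1,\dots,a_4$, returns $r_1,\dots,r_4$, and an internal event $z$. Let $d_i(x)$ be the number of $a_i$ in $x$ minus the number of $r_i$. Put

$$S=a_1^*a_2^*a_3^*a_4^*\,r_4^*r_3^*r_2^*r_1^*,\qquad h=(d_1+d_2,\ d_3+d_4),$$

$$L_\star=S\ \cup\ \{xz\mid x\in S,\text{ and }h(x)\ne(0,0)\text{ or }\min(d_2(x),d_3(x))\ge0\}.$$

**Theorem 4.** *The property $L_\star$ is visibly pushdown. It has an optimal monitor with memory $O(\sqrt t)$ under every loss model, and it requires memory $\Omega(\sqrt t)$ under list loss.*

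*Proof.* For $x\in S$, we have $h(x)=(0,0)$ exactly when $x$ is well matched, the calls $a_1,a_2$ are matched by returns among $r_1,r_2$, and the calls $a_3,a_4$ by returns among $r_3,r_4$. In that case, $d_2<0$ means that some $a_1$ is matched by $r_2$, and $d_3<0$ means that some $a_4$ is matched by $r_3$. An automaton that pushes each call and marks the bottom symbol can check all of this.

*Lower bound.* For $1\le i,j\le k$, the strings

$$x_i=a_1^{k-i}a_2^ia_3^{k-i}a_4^i,\qquad w_j=r_4^jr_3^{k-j}r_2^jr_1^{k-j}z$$

give $h=(0,0)$, $d_2=i-j$ and $d_3=j-i$. So (2) holds, and $L_\star$ is in case 3.

*Upper bound.* We count the possible values of $U_p(y)$ for $|y|\le t$. Completions outside $S$ contribute at most $\{\epsilon\}$. Divide the others into eight *phases* by their last letter, placing $\epsilon$ with $a_1$. Let $X$ be the nonempty part of $C_p(y)\cap S$ in one phase. It suffices to show that $X^{-1}L_\star$ has $2^{O(\sqrt t)}$ possible values.

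The phase determines which continuations $w$ stay in $S$. It remains to determine for which of them $wz\in X^{-1}L_\star$. If $h$ takes two values on $X$, this holds for all of them.

So assume that $h$ is constant on $X$. Take a trim $\epsilon$-free NFA for $X$ with at most $N=O(t+1)$ states. Any cycle would read a power of one letter, and pumping it would change $h$. Thus the NFA is acyclic and $|x|<N$ for all $x\in X$. In particular, $h$ has $O(N^2)$ possible values.

*Case 1: the phase is $r_3$, $r_2$ or $r_1$.* Here $d_4(w)=0$, so $h(xw)=(0,0)$ implies $d_3(xw)=-d_4(x)$. Hence $X^{-1}L_\star$ is determined by $h$ and by the largest $d_2(x)$ among those $x\in X$ with $d_4(x)\le0$, if any exist. This leaves polynomially many possibilities.

*Case 2: the phase is earlier.* Now $d_2$ and $d_3$ count the letters $a_2$ and $a_3$. The set $X^{-1}L_\star$ is determined by $h$ and the coordinatewise maximal pairs $(d_2,d_3)$ attained in $X$. Fix one accepting run for each maximal pair.

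Suppose two of these runs enter the same state by the same letter $a\in\{a_2,a_3\}$. Split their strings there as $x_1x_2$ and $x_1'x_2'$. All four combinations of halves lie in $X$. Therefore $h(x_1)=h(x_1')$ and $h(x_2)=h(x_2')$.

- If $a=a_3$, then $d_2$ vanishes on both second halves. On both first halves, $d_3$ equals the second coordinate of $h$.
- If $a=a_2$, then $d_3$ vanishes on both first halves. On both second halves, $d_2$ equals the first coordinate of $h$.

In either case, $d_2$ depends only on the choice of first half, and $d_3$ only on the choice of second half. One combination thus dominates both maximal pairs, so the two pairs coincide.

It follows that the first coordinates of the maximal pairs sum to at most $N$, and so do the second coordinates. An antichain in $\mathbb N^2$ is determined by its two sets of coordinates. The number of subsets of $\mathbb N$ with sum at most $N$ is at most

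$$e^{\sqrt N}\prod_{i\ge0}\bigl(1+e^{-i/\sqrt N}\bigr)\le\exp\Bigl(\sqrt N+\frac1{1-e^{-1/\sqrt N}}\Bigr)=2^{O(\sqrt N)}.$$

So the canonical monitor has memory $O(\sqrt t)$. □

**Stack actions that are not visible.** The decision procedure does not extend to all deterministic pushdown automata.

**Theorem 5.** *It is undecidable whether a property given by a deterministic pushdown automaton has an optimal monitor with memory $O(\log t)$ under every loss model.* ■

## 6 Approximate Monitors

The authors of [1] suggest saving states by keeping completeness and giving up optimality. When infinite breadth is the obstacle, a small complete monitor misses almost every stream in a fixed family of detectable violations. The proof is the classical fooling-set argument for disjointness [10].

**Theorem 6.** *Let $L$ be a visibly pushdown property of polynomial growth and infinite breadth, and consider list loss. For every $k\ge2$ there are $2^k-2$ streams of length at most $t_k=O(k^2)$, each having completions and only violating ones. A complete monitor with memory $\mu$ at time $t_k$ reports at most $2^\mu$ of them.*

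*Proof.* For each nonempty proper subset $I$ of $\{1,\dots,k\}$, take $y_I$ as in Theorem 3 and put $z_I=[\{w_j\mid j\notin I\}]$. Then $y_Iz_{I'}\notin L_{opt}$ exactly when $I\subseteq I'$. Our streams are the $y_Iz_I$.

Suppose the monitor reports $y_Iz_I$ and $y_{I'}z_{I'}$, and is in the same state after $y_I$ and $y_{I'}$. Then it also reports $y_Iz_{I'}$ and $y_{I'}z_I$. Completeness gives $I=I'$. So distinct reported streams use distinct states. □

## 7 Related Work

Kushwaha et al. [1] supply the notions of completion, completeness and optimality that we use. Our canonical monitor is their subset construction stated in terms of residuals. Taleb et al. survey monitoring under uncertainty [11] and model stateful restrictions on observation [12]. Kauffman et al. [13] study which properties remain monitorable over unreliable channels. The streams of list loss are known in string matching as elastic-degenerate strings [14].

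Another line of work treats infinite state spaces symbolically. Cimatti et al. [15] monitor partially observable infinite-state systems. Kallwies et al. [16] and Finkbeiner et al. [17] identify fragments of stream languages with precise bounded-memory monitors under uncertain data. Lang [18] parses context-free inputs with missing parts. These works do not classify pushdown properties by the memory that loss can force.

The closest technical work is Ganardi's space trichotomy for visibly pushdown languages over variable-size sliding windows [9]. Its input is exact, and it has no class at $\sqrt t$. The preparation in §4.1 follows that paper and Bárány et al. [8].

Breadth is a classical notion of lattice theory [19]. Discarding redundant states is the idea behind antichain algorithms [20]. Kuperberg and Majumdar [21] study finite automata for which boundedly many runs suffice. Theorem 2 must also bound and update descriptions of infinite sets of stacks.

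Bergsträßer et al. [22] use Ramsey arguments to detect infinite cliques in automatic relations. Lemma 6 concerns arbitrarily large finite witnesses and controls their length. It uses the familiar tools of order-indiscernible sequences and idempotent pumping.

## 8 Conclusion and Future Work

We extended optimal lossy monitoring from finite state to visibly pushdown safety properties. Growth and breadth determine, decidably, whether logarithmic memory suffices under all finite-state loss models. When it does not, list loss forces $\Omega(\sqrt t)$ bits on deterministic monitors, and this threshold is exact.

We have not determined which rates occur strictly between $\sqrt t$ and $t$, nor classified the worst case over stateless loss models alone. Our synthesis and decision procedures rely on quantifier elimination and Ramsey bounds, and practical versions remain to be developed.

## Appendix

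### Proofs for §4

*Proof of Lemma 2.* Build a graph on the pairs consisting of a state of $Q$ and a state of $A$. Draw an edge from $e$ to $e'$ labelled $z\in Z$ if some string $\sigma w$ leads from $e$ to $e'$, where $\sigma$ is a call that pushes $z$ and $w$ is well matched. Call a pair *basic* if it is reachable from an initial pair with the stack empty at the end. Both conditions are decidable by context-free emptiness.

Split an execution just before each of its unmatched calls. This shows that the stacks reachable together with a pair $e$, read from the bottom, are exactly the labels of paths from basic pairs to $e$.

Reverse the edges and make the basic pairs accepting. Add a start state with an edge labelled $q$ to $(q,f)$, for each $q\in Q$ and each accepting state $f$ of $A$. This is the required NFA. Every original edge follows a path in $A$, so each component other than the start state projects into a component of $A$.

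For the last two claims, let $A$ accept $\Sigma^*$, and fix one witness string for each edge and each basic pair. □

*Proof of Lemma 3.* Factor $w=w_1r_1\cdots w_kr_kw'$, where the $r_i$ are its unmatched returns and the $w_i$ are well matched. The factor $w_ir_i$ pops once and induces a map $f_i:Q\times(Z\cup\{\bot\})\to Q$. The factor $w'$ never inspects the earlier stack. Let $G$ be the set of states from which $w'$ avoids $q_{err}$, and put $\tau(w)=f_1\cdots f_kG$.

The state maps of well-matched strings can be computed by saturation. Start from the identity and the internal events, and close under composition and under enclosure by a call and a return. Appending one return gives the finite set $\mathcal F$ of possible maps $f_i$. Composing well-matched maps with the state maps of calls gives the finite set $\mathcal G$ of possible sets $G$.

The tests are the strings of $\mathcal F^*\mathcal G$. Fixing one witness per letter realizes each test by a string of linear length.

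To evaluate $\mathrm{Pass}(qz_1\cdots z_h,\,f_1\cdots f_kG)$, update $q\leftarrow f_i(q,z_i)$ for $i=1,\dots,k$, with $z_i=\bot$ for $i>h$. Accept if the result is in $G$. A finite automaton can do this while reading both strings in lockstep, with a buffer of one letter. □

### Proofs for §5

*Proof of Theorem 5.* We reduce from halting of two-counter machines. Let $\Delta$ be the alphabet of increments, decrements and zero tests. Let $H\subseteq\Delta^*$ be the regular set of sequences that follow the machine's control graph from start to halt. Call $v\in\Delta^*$ *$i$-valid* if counter $i$, started at zero, stays nonnegative along $v$ and is zero at each of its zero tests. The machine halts exactly when some $v\in H$ is both 1-valid and 2-valid.

Take fresh events $a,r,s,z$. Let $L$ consist of all prefixes of strings in $a^*r^*s\Delta^*z$, except the strings $a^nr^msvz$ for which $v\in H$ and one of the following holds:

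- $n<m$ and $v$ is 1-valid;
- $n>m$ and $v$ is 2-valid.

A deterministic pushdown automaton first keeps $|n-m|$ in unary, with the sign in its control state. After $s$, it simulates the relevant counter on top of the old stack. It marks the first symbol of each number, so its control state knows when that number is zero. Each move pushes one symbol without inspecting the stack, pops one symbol, or leaves the stack alone.

Suppose the machine halts, with instruction sequence $v$. Then $x_i=a^i$ and $w_j=r^jsvz$ satisfy (2). For $i,j\le k$ they have length $O(k)$. As in Theorem 3, list loss forces memory $\Omega(\sqrt t)$.

Suppose it does not halt. A residual is determined by the control state and the topmost number. For a fixed control state and continuation, the numbers from which that continuation violates form an interval, possibly empty or unbounded. Before $s$, this holds because no $v\in H$ is valid for both counters. After $s$, it holds because validity is a conjunction of equalities and lower bounds on the current number.

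Consequently, no three strings $x_i$ in (2) can lead to the same control state. Otherwise the continuation belonging to the middle number would violate from the outer two, and hence from the middle one. So the breadth is finite.

The proof of Lemma 2 applies to this automaton, with runs that return to their starting height without going below it in place of well-matched strings. The stack holds at most two unary numbers, so by F2 the reachable configurations form a finite union of patterns. The proof of Lemma 5 then applies with $\mathrm{rep}$ the identity. By Lemma 1, each $U_p(y)$ is described by boundedly many boxes of size $O(|y|+1)$. The canonical monitor therefore has memory $O(\log t)$ under every loss model. □
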